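\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\operatorname{cov}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Cube-Root Rates for Kaplan--Meier and Kernel Smoothing Estimation with Jointly NA Survival and Censoring Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For negatively associated (NA) survival and censoring times, the Kaplan--Meier estimator is known to converge at rate $n^{-1/2}$, up to a logarithm, when the two sequences are independent of each other. We ask what happens if each survival time is only independent of its own censoring time. When all the times together are NA, the exact worst-case rate is $n^{-1/3}$, and no estimator does better. The kernel density and hazard estimators then attain the minimax rate $n^{-\beta/(3\beta+1)}$ for smoothness $\beta\ge1$. When the subjects are NA as random vectors, all these rates become $n^{-1/4}$.
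\end{abstract}

\section{Introduction}

Negative association describes variables that compete with one another. Throughout, ``increasing'' means nondecreasing in every coordinate.

\medskip\noindent
\textbf{Definition} \emph{(Joag-Dev and Proschan, 1983) A family $\{\xi_u\}$ is negatively associated (NA) if}
\[
\cov\big(U_A(\xi_u;u\in A),\,U_B(\xi_u;u\in B)\big)\le0
\]
\emph{for all disjoint finite index sets $A,B$ and all bounded increasing Borel functions $U_A,U_B$.}
\medskip

The definition also applies when the $\xi_u$ are random vectors (Ko et al., 2009). The coordinates of one vector are then never separated.

Estimation from censored data has been studied under several kinds of dependence. For independent subjects, Diehl and Stute (1988) and Lo et al. (1989) developed the asymptotic theory of kernel density and hazard estimators, whose stochastic error at bandwidth $b_n$ has order $(nb_n)^{-1/2}$. Cai and Roussas (1998) treated the Kaplan--Meier (K-M) estimator for positively or negatively associated survival times. Wu and Chen (2013) allowed the censoring times to be NA as well, and obtained strong representations and the almost sure rate $(n^{-1}\ln n)^{1/2}$. Building on their work, Shi et al. (2019) gave representations of the kernel estimators with remainder $O(b_n^{-1}(n^{-1}\ln n)^{1/2})$. Wu et al. (2022) studied strong representations for widely orthant dependent data.

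Let $Z_i=(T_i,Y_i)$ consist of the nonnegative survival and censoring times of subject $i$. \emph{We always assume that $T_i$ is independent of $Y_i$, and that their distribution functions $F$ and $G$ are continuous and do not depend on $i$.} One observes
\[
X_i=T_i\wedge Y_i,\qquad \delta_i=I(T_i\le Y_i),\qquad i=1,\ldots,n.
\]
Write $S_T=1-F$, $S_Y=1-G$, $\bar L=1-L=S_TS_Y$, $H=-\ln S_T$ and $F_*(t)=P(X_1\le t,\delta_1=1)=\int_0^tS_Y\,dF$. Let $L_n=1-\bar L_n$ and $F_{*n}$ be the empirical versions of $L$ and $F_*$. The cumulative hazard estimator and the K-M estimator are
\[
\hat H_n(t)=\int_0^t\frac{dF_{*n}(s)}{\bar L_n(s-)},\qquad
1-\hat F_n(t)=\prod_{s\le t}\big(1-\Delta\hat H_n(s)\big).
\]
When $F$ and $G$ have densities $f$ and $g$, put $h=f/S_T$. Let $k$ be a kernel of bounded variation that vanishes outside $[-1,1]$ and has integral one, and let $b_n\to0$. With $k_n(s)=b_n^{-1}k((t-s)/b_n)$, the kernel estimators and their smoothed targets are
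\[
\tilde f_n(t)=\int k_n\,d\hat F_n,\quad \tilde h_n(t)=\int k_n\,d\hat H_n,\quad
\bar f_n(t)=\int k_n\,dF,\quad \bar h_n(t)=\int k_n\,dH .
\]

Shi et al. (2019) introduce this model by requiring $T_i$ to be independent of $Y_i$. Their theorems, like those of Wu and Chen (2013), assume that the two whole sequences are independent. For independent subjects these requirements coincide. For NA data they do not, and there are four natural conditions, each implying the next.
\begin{itemize}
\item[(C1)] $\{T_i\}$ and $\{Y_i\}$ are NA sequences, independent of each other.
\item[(C2)] The family $\{T_1,Y_1,T_2,Y_2,\ldots\}$ is NA.
\item[(C3)] The random vectors $Z_1,Z_2,\ldots$ are NA.
\item[(C4)] Each of $\{T_i\}$ and $\{Y_i\}$ is NA.
\end{itemize}
Condition (C2) allows a long life of one subject to shorten the follow-up of others, as when units share a test bench. It holds, for example, if $Y_1,T_1,T_2,\ldots$ are independent and $Y_{i+1}$ is a decreasing function of $T_i$.

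Under (C2) or (C3), the sequences $\{T_i\}$, $\{Y_i\}$ and $\{X_i\}$ are all NA, so their empirical distribution functions keep the rate $(n^{-1}\ln n)^{1/2}$. One might expect the same of the K-M estimator. The purpose of this paper is to show that this is false and to find the correct rates.
\begin{center}
\begin{tabular}{lcc}
\hline
Dependence & $F(t)$ & $f(t),h(t)$, smoothness $\beta\ge1$\\
\hline
independent subjects (classical) & $n^{-1/2}$ & $n^{-\beta/(2\beta+1)}$\\
(C2) & $n^{-1/3}$ & $n^{-\beta/(3\beta+1)}$\\
(C3) & $n^{-1/4}$ & $n^{-1/4}$\\
\hline
\end{tabular}
\end{center}
The last two rows are minimax rates, attained by the estimators above without stationarity or any covariance condition. We know of no earlier rates under (C2) or (C3) alone. Under (C4) the K-M estimator need not be consistent.

\section{Main results and their proofs}

We begin with three lemmas. Fix $\tau$ with $\bar L(\tau)>0$, and let $\|\cdot\|_\tau$ be the supremum norm on $[0,\tau]$. The letters $c,C$ denote positive constants that may change from line to line.

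We use the following standard facts (Joag-Dev and Proschan, 1983; Shao, 2000). Increasing functions of disjoint parts of an NA family are NA, and so are unions of independent NA families. The variance of a sum of NA variables is at most the sum of their variances, and Hoeffding's inequality holds as for independent variables.

The first lemma is a familiar deterministic property of the product integral; see Gill and Johansen (1990).

\begin{lemma}
If $e_n=\|L_n-L\|_\tau\le\bar L(\tau)/2$, then each of
\[
\|F_{*n}-F_*\|_\tau+e_n,\qquad \|\hat H_n-H\|_\tau+e_n,\qquad \|\hat F_n-F\|_\tau+e_n
\]
is at most $C$ times each of the others, where $C$ depends only on $\bar L(\tau)$.
\end{lemma}

\emph{Proof.} On $[0,\tau]$ we have $1-\hat F_n\ge\bar L_n\ge\bar L(\tau)/2$. Each of the relations
\[
d\hat H_n=\frac{dF_{*n}}{\bar L_n(\cdot-)},\qquad
dF_{*n}=\bar L_n(\cdot-)\,d\hat H_n,\qquad
d\hat H_n=\frac{d\hat F_n}{1-\hat F_n(\cdot-)}
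\]
has a right side of the form $q_n\,dN_n$, whose population version $q\,dN$ has $q$ bounded and monotone. Write the difference as $(q_n-q)\,dN_n+q\,d(N_n-N)$ and integrate the second term by parts. This gives three of the comparisons. The last one needed follows by integrating by parts in Duhamel's identity
\[
\hat F_n(t)-F(t)=S_T(t)\int_0^t\frac{1-\hat F_n(s-)}{S_T(s)}\,d(\hat H_n-H)(s),
\]
whose integrand has variation at most $C$. \hfill$\square$

\medskip
The difficulty is that $\delta_i$ decreases in $T_i$ and increases in $Y_i$, so NA gives no direct bound on its covariances. The next lemma obtains one from the independence of $T_i$ and $Y_i$.

\begin{lemma}
Assume (C2). Let $\phi(t,y)\in\{0,1\}$ be decreasing in $t$, increasing in $y$, and constant on the cells $(s,s']\times(y,y']$ of a finite grid. For every increasing $q:\mathbb R^2\to[0,1]$,
\[
\Big|\cov\Big(\sum_{j=1}^nq(Z_j),\sum_{i=1}^n\phi(Z_i)\Big)\Big|\le\frac n2 .
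\]
\end{lemma}

\emph{Proof.} Let $i\ne j$ and $s<s'$. The variable $I(T_i>s')+I(s<T_i\le s')q(Z_j)$ is an increasing function of $(T_i,T_j,Y_j)$, so its covariance with $I(Y_i>y)$ is nonpositive. Its first summand is independent of $Y_i$. Hence
\[
E\big[q(Z_j)\,I(s<T_i\le s')\{I(Y_i>y)-S_Y(y)\}\big]\le0 .
\]
Put $\phi_1(t)=\int\phi(t,y)\,dG(y)$. Summing over the columns of the grid gives
\[
\cov\big(q(Z_j),\phi(Z_i)-\phi_1(T_i)\big)\le0,\qquad i\ne j.
\]
For $i=j$ this covariance is at most $1/4$. Since $q$ and $\phi_1$ are monotone, the sums $\sum q(Z_j)$ and $\sum\phi_1(T_i)$ have variances at most $n/4$, and so covariance at most $n/4$. This proves the upper bound $n/2$. For the lower bound, apply the same argument to $1-\phi$ with the roles of $T$ and $Y$ exchanged. \hfill$\square$

\medskip
Let $\nu_n$ be the signed measure $d(F_{*n}-F_*)$. We write $F(J)$ and $G(J)$ for the masses of an interval $J$.

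\begin{lemma}
For every interval $J$ and integer $m\ge1$ there is a random variable $\Delta$ such that
\[
|\nu_n(J)|\le\Delta+F(J)G(J)/m,
\]
where $E\Delta^2\le Cm/n$ under (C2) and $E\Delta^2\le Cm^2/n$ under (C3). The constant $C$ is absolute.
\end{lemma}

\emph{Proof.} Divide $J=(s_0,s_m]$ into intervals $J_l=(s_{l-1},s_l]$ of equal $F$-mass, and put
\[
R^-=\sum_{l=1}^mI(t\in J_l,\,y>s_l),\qquad R^+=\sum_{l=1}^mI(t\in J_l,\,y>s_{l-1}).
\]
Then $R^-\le I(t\in J,\,t\le y)\le R^+$ and $E(R^+-R^-)(Z_1)=F(J)G(J)/m$. We may therefore take
$\Delta=\max_\pm|n^{-1}\sum_iR^\pm(Z_i)-ER^\pm(Z_1)|$.

Each summand of $R^\pm$ is a difference of two indicators of upper quadrants. Under (C3), the number of $Z_i$ in an upper quadrant has variance at most $n/4$, which gives the bound $Cm^2/n$.

Under (C2), consider $\phi^\pm=R^\pm+I(t\le s_0,\,y>s_0)$. These functions satisfy the hypotheses of Lemma 2, and each is a signed sum of $2m+2$ increasing indicators. Taking these indicators for $q$ shows that $\sum_i\phi^\pm(Z_i)$ has variance at most $(m+1)n$. The sum of the added terms $I(T_i\le s_0,Y_i>s_0)$ has variance at most $n$, and the result follows. \hfill$\square$

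\begin{theorem}
Under (C2) there is a constant $C$, depending only on $\bar L(\tau)$, such that
\[
P\big(\|\hat F_n-F\|_\tau+\|\hat H_n-H\|_\tau>x\big)\le\frac{C}{nx^3},\qquad 0<x\le1 .
\]
Moreover, for every $\varepsilon>0$,
\[
\|\hat F_n-F\|_\tau+\|\hat H_n-H\|_\tau=O\big(n^{-1/3}(\ln n)^{1/3+\varepsilon}\big)\quad a.s.
\]
Under (C3) the same sum is $O_P(n^{-1/4})$.
\end{theorem}

\begin{theorem}
Let $f$ and $g$ be bounded on $[0,\tau]$, and let $0<t<\tau$. Then
\[
|\tilde f_n(t)-\bar f_n(t)|+|\tilde h_n(t)-\bar h_n(t)|=
\begin{cases}
O_P\big((nb_n)^{-1/3}+n^{-1/2}b_n^{-1}\big)&\text{under (C2)},\\[2pt]
O_P\big(n^{-1/4}+n^{-1/2}b_n^{-1}\big)&\text{under (C3)}.
\end{cases}
\]
In both cases the first term dominates when $b_n\ge n^{-1/4}$.
\end{theorem}

For $\beta\ge1$ and $R>1$, let $\mathcal P(\beta,R)$ consist of the pairs $(f,g)$ of densities on $[0,1]$ with values in $[1/2,2]$ and H\"older norms of order $\beta$ at most $R$. Each of (C2) and (C3) defines a model, namely all laws of $(Z_1,\ldots,Z_n)$ that satisfy the condition and have marginals in $\mathcal P(\beta,R)$. Estimators are functions of $(X_i,\delta_i)_{i\le n}$.

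We call $r_n$ the \emph{minimax rate} if two statements hold. Some estimator has error $O_P(r_n)$ uniformly over the model. Also, for some $c>0$ and all large $n$, every estimator has error at least $cr_n$ with probability at least $1/6$ under some law in the model.

\begin{theorem}
Under (C2), the minimax rate is $n^{-1/3}$ for $F(1/2)$, and $n^{-\beta/(3\beta+1)}$ for each of $f(1/2)$ and $h(1/2)$. Under (C3), it is $n^{-1/4}$ for all three. The rates are attained by $\hat F_n$, and by $\tilde f_n$ and $\tilde h_n$ with suitable kernel and bandwidth.
\end{theorem}

\begin{theorem}
Let $F$ and $G$ be uniform on $[0,1]$.

(a) There is an infinite sequence satisfying (C2) for which
\[
\limsup_{n\to\infty}n^{1/3}\|\hat F_n-F\|_{1/2}>0\quad\text{and}\quad
\limsup_{n\to\infty}n^{1/3}\|\hat H_n-H\|_{1/2}>0\quad a.s.
\]

(b) Let $n^{-1/4}\le b_n\to0$. There is $c>0$ such that, for every large $n$, some sample of size $n$ satisfying (C2) has
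\[
P\big(|\tilde f_n(1/2)-\bar f_n(1/2)|\ge c(nb_n)^{-1/3}\big)\ge c .
\]
The same holds for $\tilde h_n(1/2)-\bar h_n(1/2)$.
\end{theorem}

\begin{remark}
By Theorem 4(a), the rate of Wu and Chen (2013) does not extend from (C1) to (C2). The rates in probability above are exact, but we do not determine the exact logarithmic factor in the almost sure rate. Our finite samples are exchangeable, whereas the infinite sequence in Theorem 4(a) is not stationary.
\end{remark}

\begin{remark}
Under (C4) consistency can fail. Let $U_0,T_1,T_2,\ldots$ be independent and uniform on $[0,1]$, and let $Y_i=T_i+U_0$ modulo $1$. Both sequences are i.i.d., and $T_i$ is independent of $Y_i$. If $1/4<U_0<3/4$, then $F_{*n}(t)\to t$ and $\bar L_n(t)\to1-2t$ uniformly on $[0,1/4]$. Hence $\hat F_n(1/4)\to1-2^{-1/2}\ne1/4$.
\end{remark}

\emph{Proof of Theorem 1.} Assume (C2). Lemma 3 with $m=1+\lfloor2F(J)G(J)/x\rfloor$ and Chebyshev's inequality give
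\begin{equation}\label{inc}
P(|\nu_n(J)|>x)\le\frac{C}{nx^2}+\frac{C\,F(J)G(J)}{nx^3}.
\end{equation}
Let $0<x\le1$, and choose $N$ with $x/4<2^{-N}\le x/2$. Take nested partitions of the line into $2^l$ intervals of equal $F$-mass, $0\le l\le N$. By monotonicity,
\[
\sup_t|F_{*n}(t)-F_*(t)|\le\frac x2+\sum_{l=0}^N\ \max_{J\text{ of level }l}|\nu_n(J)| .
\]
Put $x_l=cx(2^{-l/6}+2^{-(N-l)/4})$, with an absolute $c$ such that $\sum x_l\le x/2$. At level $l$ we have $\sum_JF(J)G(J)=2^{-l}$. So \eqref{inc} yields
\[
P\Big(\sup_t|F_{*n}(t)-F_*(t)|>x\Big)
\le\frac Cn\sum_{l=0}^N\Big(\frac{2^l}{x_l^2}+\frac{2^{-l}}{x_l^3}\Big)\le\frac{C}{nx^3}.
\]
The $X_i$ are NA, even under (C3). Chebyshev's inequality at $\lceil2/x\rceil$ quantiles of $L$ therefore gives $P(e_n>x)\le C/(nx^3)$. The first assertion now follows from Lemma 1.

For a finite set $\mathcal B$ of subjects, let $S(\mathcal B)$ be $|\mathcal B|$ times the quantity $\|F_{*n}-F_*\|_\tau+e_n$ computed from these subjects. Then $S$ is subadditive over disjoint sets, and $P(S(\mathcal B)>y)\le C|\mathcal B|^2/y^3$ for all $y>0$. For $n\le2^N$, the set $\{1,\ldots,n\}$ is a union of dyadic blocks, at most one of each length $2^{N-l}$. Using the threshold $cy2^{-l/6}$ for the $2^l$ blocks of this length, we get
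\[
P\Big(\max_{n\le2^N}S(\{1,\ldots,n\})>y\Big)
\le C\sum_{l=0}^N\frac{2^l\,4^{N-l}\,2^{l/2}}{y^3}\le\frac{C4^N}{y^3}.
\]
Take $y=2^{2N/3}N^{1/3+\varepsilon}$. The Borel--Cantelli lemma and Lemma 1 give the almost sure rate.

Under (C3), use the partition in the proof of Lemma 3 with $J$ the whole line. Then $\sup|F_{*n}-F_*|$ is at most $2/m$ plus the sum of the absolute empirical errors of the $2m$ rectangles occurring in $R^\pm$. Its mean is thus at most $2/m+2mn^{-1/2}$. Take $m=\lceil n^{1/4}\rceil$ and apply Lemma 1. \hfill$\square$

\medskip
\emph{Proof of Theorem 2.} Both estimators have the form $\int k_nq_n\,dF_{*n}$, with target $\int k_nq\,dF_*$. For the density, $q_n(s)=(1-\hat F_n(s-))/\bar L_n(s-)$ and $q=1/S_Y$. For the hazard, $q_n(s)=1/\bar L_n(s-)$ and $q=1/\bar L$. The mean of $\int|k_n|\,dF_{*n}$ is bounded. By Theorem 1 and the bound on $e_n$, the error under (C2) is therefore
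\begin{equation}\label{lin}
\int k_nq\,d\nu_n+O_P(n^{-1/3}).
\end{equation}
Under (C3) the remainder is $O_P(n^{-1/4})$.

The function $k_nq$ vanishes outside $[t-b_n,t+b_n]$ and has variation $O(b_n^{-1})$. Almost surely, no observation falls at one of its discontinuities. Integration by parts and Minkowski's inequality give
\[
\Big\|\int k_nq\,d\nu_n\Big\|_{L^2}\le\frac{C}{b_n}\sup_{|s-t|\le b_n}\big\|\nu_n((t-2b_n,s])\big\|_{L^2}.
\]
These intervals satisfy $F(J)G(J)\le Cb_n^2$. Apply Lemma 3 with $m=\lceil(nb_n^4)^{1/3}\rceil$ under (C2), and with $m=\lceil n^{1/4}b_n\rceil$ under (C3). \hfill$\square$

\medskip
Theorems 3 and 4 rest on one construction. A hidden random variable moves probability across the diagonal $t=y$, inside a strip of width $w$ and length of order $b$. This shifts the proportion of uncensored observations by order $wb$. Such mixing creates positive dependence. We shall show that negative interactions of size $1/n$ can offset it when $w^3b$ is a small multiple of $1/n$.

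Let $n^{-1/4}\le b\le1/8$ and $0<w\le b/4$. Put $J_0=[\frac12-2b,\frac12+2b]\subset[\frac14,\frac34]$, and define on $[0,1]$ and $[0,1]^2$
\begin{gather*}
\chi(x)=\operatorname{sgn}(x-\tfrac12),\qquad W(x)=\frac{I(x\in J_0)}{4b},\qquad V=W-1,\\
\alpha(t,y)=\chi(t)+\chi(y),\qquad \zeta(t,y)=V(t)\chi(y)+\chi(t)V(y).
\end{gather*}
Fix a smooth $\Phi:\mathbb R\to[0,1/400]$ that equals $1/400$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. With $\Phi_b(x)=\Phi((x-\frac12)/b)$, set
\[
\psi(t,y)=\sin\frac{2\pi(y-t)}{w}\cdot\frac1w\int\Phi_b(x)\,I\big(t,y\in(x,x+w]\big)\,dx .
\]
Thus $\psi$ is an average, over the translates of a grid of mesh $w$, of \emph{grid functions}
\[
\sum_Qc_Q\,I(t,y\in Q)\sin\frac{2\pi(y-t)}w,\qquad 0\le c_Q\le\frac1{400},
\]
where $Q$ runs over disjoint intervals of length $w$ in $J_0$. Each summand integrates to zero in either variable. Hence $\psi$, like $\zeta$, has zero marginals. Also $\psi$ is antisymmetric, and
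\begin{equation}\label{adef}
a(t):=\int_t^1\psi(t,y)\,dy=\frac w{2\pi}\int_0^1\Phi_b(t-ws)(1-\cos2\pi s)\,ds .
\end{equation}
With $a_0=w/(800\pi)$, we have $0\le a\le a_0$. Moreover $a=a_0$ on $[\frac12-\frac b4,\frac12+\frac b4]$, and $a=0$ outside $[\frac12-b,\frac12+2b]$.

Let $c_0$ be a small absolute constant, and put $\sigma=c_0n^{-1/2}$ and $\gamma=1/(32n)$. Let $f,g$ be densities on $[0,1]$ with $|f-1|\le c_0$ and $|g-1|\le c_0$. For $\theta=(\xi,\eta)$ in the unit disc, define
\[
p_\theta=f\otimes g+\xi\psi+\sigma\eta\,(\alpha-\zeta/10).
\]

To couple the subjects we use the monomer--dimer sums of Heilmann and Lieb (1972). Let $\mathcal V$ index the $2n$ coordinates $x_u\in[0,1]$. We identify subject $i$ with its pair of indices $\{u,\bar u\}$, and write $z_i$ for its pair of coordinates. A subscript on $\chi,V,W$ indicates the variable, as in $\chi_u=\chi(x_u)$. Given functions $m_u(x_u)$ and $p_i(z_i)$, and symmetric numbers $\gamma_{uv}\in[0,\gamma]$, put
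\[
K_{u\bar u}=p_i-m_um_{\bar u},\qquad K_{uv}=-\gamma_{uv}\chi_u\chi_v\quad(u,v\text{ in different subjects}).
\]
A matching of $S\subset\mathcal V$ is a collection, possibly empty, of disjoint two-element subsets of $S$, called edges. Define
\[
M_S=\sum_{\text{matchings of }S}\ \prod_{\text{edges }uv}K_{uv}\prod_{u\in S\text{ unmatched}}m_u .
\]
Let $M^\theta$ denote $M_{\mathcal V}$ for the choice $m_u=1$, $p_i=p_\theta$, $\gamma_{uv}=\gamma$.

\begin{proposition}
If $c_0$ is small enough, each $M^\theta$ is a probability density. Under it, $Z_i$ has density $p_\theta$, and for $i\ne j$ the density of $(Z_i,Z_j)$ is within $C/n$ of $p_\theta\otimes p_\theta$.

Let $\mathbb Q_{f,g}$ be the mixture of the $M^\theta$ with $\theta$ uniform on the unit disc. Under $\mathbb Q_{f,g}$ every $Z_i$ has density $f\otimes g$. Condition (C3) holds if $w^2\le\sigma$, and (C2) holds if $w^3b\le\sigma^2/5120$.
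\end{proposition}

\emph{Proof. Step 1: matching sums.} Suppose that all $m_u$ and $p_i$ are within $1/100$ of $1$. Since $\sigma/b\le c_0$, this holds for every choice made in this proof when $c_0$ is small. Then $\sum_v|K_{uv}|\le1/8$. The recursion
\[
M_S=m_uM_{S-u}+\sum_{v\in S-u}K_{uv}M_{S-u-v}
\]
gives, by induction on $|S|$,
\begin{equation}\label{ratio}
0<\tfrac12M_{S-u}\le M_S\le2M_{S-u},\qquad u\in S.
\end{equation}
If $S$ contains the subject $i=\{u,\bar u\}$ and $S'=S-i$, then
\begin{equation}\label{expand}
\begin{split}
M_S=p_iM_{S'}&+\sum_{v\in S'}(m_{\bar u}K_{uv}+m_uK_{\bar uv})M_{S'-v}\\
&+\sum_{v,v'\in S',\,v\ne v'}K_{uv}K_{\bar uv'}M_{S'-v-v'} .
\end{split}
\end{equation}

In $M^\theta$, an edge between subjects integrates to zero in either variable, and an edge within a subject has total integral zero. Integrating out some subjects therefore leaves the matching sum of the others. This proves the statements about densities, since $Ep_\theta=f\otimes g$.

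Now fix a partition $\mathcal V=A\cup B$ into two \emph{sides}, and bounded increasing functions $U_A,U_B$ of the respective coordinates. Call a subject \emph{split} if it has an index on each side. For (C3), only partitions without split subjects are needed. We must prove that $\cov(U_A,U_B)\le0$. Note that $w^2\le\sigma$ under either hypothesis, because $w\le b$.

\smallskip
\emph{Step 2: inequalities for two subjects.} A bounded increasing $U$ on $[0,1]$ satisfies $\int\chi U=\int|U-U(\frac12)|$. Hence, for any bounded $\omega$ with $\int\omega=0$,
\begin{equation}\label{one}
\Big|\int\omega U\Big|\le\|\omega\|_\infty\!\int\chi U,\quad
U(\tfrac34)-U(\tfrac14)\le4\!\int\chi U,\quad
\Big|\int VU\Big|\le5\!\int\chi U .
\end{equation}
For a bounded increasing $U$ on $[0,1]^2$, put $\operatorname{osc}U=U(\frac34,\frac34)-U(\frac14,\frac14)$. Then
\begin{equation}\label{two}
\operatorname{osc}U\le8\!\int\alpha U,\qquad
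\Big|\int\zeta U\Big|\le5\!\int\alpha U,\qquad
\Big|\int\psi U\Big|\le8w^2\!\int\alpha U .
\end{equation}
For the first bound, integrate the nonnegative function $\alpha\cdot(U-U(\frac12,\frac12))$ over $[0,\frac14]^2\cup[\frac34,1]^2$ only. The second follows from \eqref{one}. For the third, the oscillations of $U$ on the squares $Q\times Q$ of a grid function add up to at most $\operatorname{osc}U$.

Fix subjects $i\ne j$ and freeze all other coordinates. Until the end of this step, integrals without a displayed variable are over $(z_i,z_j)\in[0,1]^4$. Let $U^u$ be $U_A$ or $U_B$ according to the side of $u$. For distinct $u,v\in i\cup j$ on the same side, define the nonnegative numbers
\[
D_u=\int\chi_uU^u,\qquad D_{v|u}=\int W_u\chi_vU^u ;
\]
the first definition applies to every $u\in i\cup j$. Put
\[
\Gamma_{ij}=\sum_{\substack{u\in i,\ v\in j\\ \text{on opposite sides}}}D_uD_v,\qquad
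\Lambda_{ij}=I(i\text{ is split})\sum_{\substack{u\in i,\ v\in j\\ \text{on the same side}}}D_{v|u}D_{\bar u},
\]
and write $[\omega,\omega']=\int\omega(z_i)\,\omega'(z_j)\,U_AU_B$. We claim that, if $i$ is split,
\begin{equation}\label{main}
\begin{gathered}
{}[\zeta,\alpha]\ge\Lambda_{ij}-6\Gamma_{ij},\qquad |[\zeta,\zeta]|\le5\Lambda_{ij}+30\Gamma_{ij},\\
|[\psi,\psi]|\le128\,w^3b\,(\Lambda_{ij}+\Lambda_{ji}).
\end{gathered}
\end{equation}

First let $j$ be unsplit, say $j\subset A$, and write $i=\{u,\bar u\}$ with $u\in A$. Put $q(x_u)=\int\alpha(z_j)U_A\,dz_j\ge0$. Then $\Gamma_{ij}=D_{\bar u}\int q$ and $\Lambda_{ij}=D_{\bar u}\int W_uq$. By \eqref{one},
\begin{gather*}
\Big|\int\zeta(z_i)U_B\,dx_{\bar u}-W_uD_{\bar u}\Big|\le6D_{\bar u},\\
\Big|\int\psi(z_i)U_B\,dx_{\bar u}\Big|\le4wD_{\bar u}I(x_u\in J_0)=16wb\,W_uD_{\bar u}.
\end{gather*}
Applying \eqref{two} to the integral over $z_j$ gives \eqref{main}.

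Next let $j=\{v,\bar v\}$ also be split, with $u,v\in A$. Now
\[
\Gamma_{ij}=D_uD_{\bar v}+D_vD_{\bar u},\qquad
\Lambda_{ij}=D_{v|u}D_{\bar u}+D_{\bar v|\bar u}D_u .
\]
Each integral below factors into an $A$-part and a $B$-part. From \eqref{one} and $|V|\le W+1$ we get
\begin{align*}
[V_u\chi_{\bar u},\chi_v]&=(D_{v|u}-D_v)D_{\bar u},&
|[V_u\chi_{\bar u},\chi_{\bar v}]|&\le5D_uD_{\bar v},\\
|[V_u\chi_{\bar u},V_v\chi_{\bar v}]|&\le5(D_{v|u}+D_v)D_{\bar u},&
|[V_u\chi_{\bar u},\chi_vV_{\bar v}]|&\le25D_uD_{\bar v}.
\end{align*}
Together with the same relations for exchanged sides, these give the first two claims.

For the third claim, replace the two copies of $\psi$ by grid functions, possibly on different grids. Consider the term with $z_i\in Q^2$ and $z_j\in Q'^2$, where $Q=(s,s+w]$. The sine on $Q^2$ has zero marginals. So we may subtract $U_A(s,x_v)$ from $U_A(x_u,x_v)$, and $U_B(\frac14,\frac14)$ from $U_B$, without changing this term. Its absolute value is then at most
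\[
w^3\operatorname{osc}U_B\int_{Q'}\{U_A(s+w,x)-U_A(s,x)\}\,dx .
\]
Sum over $Q$ and $Q'$. By monotonicity, \eqref{one} and \eqref{two},
\begin{align*}
|[\psi,\psi]|&\le w^3\operatorname{osc}U_B\int_{J_0}\{U_A(\tfrac34,x)-U_A(\tfrac14,x)\}\,dx\\
&\le128\,w^3b\,(D_{\bar u}+D_{\bar v})D_{u|v}.
\end{align*}
Exchanging $i$ and $j$ gives the same bound with $D_{v|u}$. The proof of \eqref{main} is completed by
\[
(D_{\bar u}+D_{\bar v})\min(D_{u|v},D_{v|u})\le D_{v|u}D_{\bar u}+D_{u|v}D_{\bar v}\le\Lambda_{ij}+\Lambda_{ji}.
\]

We need two simpler bounds as well. Let $i$ be split, and let $\omega(z_i)$ be a product of two bounded functions of one variable, each with integral zero. For $v\in j$ and any bounded function $e$,
\begin{equation}\label{small}
\begin{gathered}
|[\omega,\chi_v\,e(x_{\bar v})]|\le\|\omega\|_\infty\|e\|_\infty\Gamma_{ij},\\
|[\omega,\zeta]|\le5\|\omega\|_\infty\Gamma_{ij}\quad\text{if $j$ is unsplit}.
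\end{gathered}
\end{equation}
Indeed, let $u\in i$ lie on the side of $v$. For fixed $x_{\bar v}$, the integral of $\omega\chi_vU_AU_B$ has absolute value at most
\[
\|\omega\|_\infty\int\chi_vU^v\,dx_u\,dx_v\int\chi_{\bar u}U^{\bar u}\,dx_{\bar u}.
\]
Only one of the two integrals depends on $x_{\bar v}$, so their product integrates to $D_vD_{\bar u}\le\Gamma_{ij}$. This proves the first bound. For the second, apply \eqref{two} in $z_j$ and \eqref{one} in $x_{\bar u}$.

\smallskip
\emph{Step 3: interpolation.} Let $d_u=f(x_u)$ or $g(x_u)$, according as $u$ is a survival or a censoring coordinate. Let $\theta_A=(\xi_A,\eta_A)$ and $\theta_B=(\xi_B,\eta_B)$ be uniform on the disc. Put $\mu_u=d_u+\sigma\eta_A\chi_u$ for $u\in A$, and $\mu_u=d_u+\sigma\eta_B\chi_u$ for $u\in B$. Throughout this step an unsplit subject has $m_u=m_{\bar u}=1$, and $p_i=p_{\theta_A}$ or $p_{\theta_B}$ according to its side.

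We start with the following choice. The vectors $\theta_A,\theta_B$ are independent. Split subjects have $m_u=\mu_u$, $m_{\bar u}=\mu_{\bar u}$ and $p_i=\mu_u\mu_{\bar u}$. The coefficient $\gamma_{uv}$ is $\gamma$ within a side and $0$ across sides.

For this choice $EM_{\mathcal V}=EM_A\,EM_B$, and this is the product of the $A$- and $B$-marginals of $\mathbb Q_{f,g}$. To see this, integrate $M^\theta$ over the $B$-coordinates. A matching contributes zero if it has an edge inside $B$, or an edge that joins different subjects on opposite sides. In the other matchings, consider a split subject whose index $u\in A$ is not matched within $A$. It has total weight $1+(p_\theta-1)$, which integrates to $d_u+\sigma\eta\chi_u$. So the result is $M_A$ with $\theta_A=\theta$. The same argument applies to $B$.

We move from this choice to $\mathbb Q_{f,g}$ in four stages, each parametrized by $r\in[0,1]$. It suffices to show that
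\[
\mathcal E(r)=E\int U_AU_B\,M_{\mathcal V}
\]
is nonincreasing in each stage. Write $M_{ij}=M_{\mathcal V-i-j}$ and
\[
\mathcal G=E\sum_{i\ne j}\int\Gamma_{ij}M_{ij}\ge0,
\]
where the sum is over ordered pairs and the integral is over the coordinates outside $i\cup j$.

\emph{In every stage}, the coefficients $\gamma_{uv}$ across sides increase at speed $\gamma/4$. The resulting contribution to $\mathcal E'$ is
\begin{equation}\label{gain}
-\frac\gamma4\,E\sum_{u\in A,\ v\in B,\ v\ne\bar u}\int\chi_u\chi_vU_AU_B\,M_{\mathcal V-u-v}\le-\frac\gamma{32}\,\mathcal G .
\end{equation}
Here we first integrate over $x_u$ and $x_v$, which gives a nonnegative result. We then use $M_{\mathcal V-u-v}\ge M_{ij}/4$ for $u\in i$, $v\in j$, which follows from \eqref{ratio}. It remains to describe the other changes and bound their contributions.

Two of the stages use a Stein-type identity. For $\theta$ uniform on the disc and smooth $\Psi$, integration by parts gives
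\begin{equation}\label{stein}
E[\theta\,\Psi(\theta)]=E[\kappa(\theta)\nabla\Psi(\theta)],\qquad \kappa(\theta)=\tfrac12(1-|\theta|^2)\in[0,\tfrac12].
\end{equation}

\emph{Stage 1.} For both indices of each split subject, let $m_u=\mu_u+r(1-\mu_u)$, keeping $p_i$ fixed. By \eqref{expand}, the contribution is
\[
-E\sum_{i\text{ split}}\ \sum_{u\in i}\ \sum_{v\notin i}\gamma_{uv}\int U_AU_B\,\chi_u(1-\mu_{\bar u})\,\chi_v\,M_{\mathcal V-i-v}.
\]
For $v\in j$, apply \eqref{small} with $\omega=\chi_u(1-\mu_{\bar u})$ and $e=M_{\mathcal V-i-v}/M_{ij}$. As $\|\omega\|_\infty\le2c_0$ and $0<e\le2$, the contribution is at most $Cc_0\gamma\,\mathcal G$. From now on all $m_u$ equal $1$.

\emph{Stage 2.} For split $i=\{u,\bar u\}$ with $u\in A$, let
\[
p_i=(1-r)\mu_u\mu_{\bar u}+r\,(d_ud_{\bar u}+\sigma\eta_A\chi_u+\sigma\eta_B\chi_{\bar u}).
\]
The contribution is $E\sum_{i\text{ split}}\int U_AU_B\,(\partial_rp_i)M_{\mathcal V-i}$, where
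\[
\partial_rp_i=-\sigma\eta_A\cdot\chi_u(\mu_{\bar u}-1)-\sigma\eta_B\cdot(d_u-1)\chi_{\bar u}.
\]
The function $\chi_u(\mu_{\bar u}-1)$ does not involve $\theta_A$, and $(d_u-1)\chi_{\bar u}$ does not involve $\theta_B$. Both are admissible as $\omega$ in \eqref{small}. Apply \eqref{stein} in $\theta_A$ to the first term and in $\theta_B$ to the second. For $\eta=\eta_A$ or $\eta_B$, \eqref{expand} gives
\[
\partial_\eta M_{\mathcal V-i}=\sum_{j\ne i}(\partial_\eta p_j)M_{ij}.
\]
If $j$ is unsplit, $\partial_\eta p_j$ is $0$ or $\sigma(\alpha-\zeta/10)$. If $j$ is split, it is $\sigma\chi_v\{(1-r)\mu_{\bar v}+r\}$ for one $v\in j$. By \eqref{small}, the contribution is at most $C\sigma^2\mathcal G$.

\emph{Stage 3.} We now make $\theta_A$ and $\theta_B$ equal. The map
\[
\Theta(x)=x\,(1-e^{-|x|^2/2})^{1/2}/|x|,\qquad\Theta(0)=0,
\]
is smooth on $\mathbb R^2$ and has bounded derivative. It sends the standard normal law to the uniform law on the disc. Let $\theta_A=\Theta(N)$ and $\theta_B=\Theta(N')$, where $N,N'$ are jointly Gaussian standard vectors whose cross-covariance is $r$ times the identity. The Gaussian interpolation formula (Price, 1958) states that
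\[
\frac{d}{dr}E\Psi(N,N')=\sum_{l=1}^2E\,\partial_{N_l}\partial_{N'_l}\Psi(N,N')
\]
for smooth $\Psi$ with bounded derivatives.

Each $p_i$ is now a function of $\theta_A$ plus a function of $\theta_B$. The contribution is therefore at most
\[
C\,E\sum_{\partial_A,\partial_B}\ \sum_{i\ne j}\int\big|[\partial_Ap_i,\partial_Bp_j]\big|\,M_{ij},
\]
where $\partial_A$ and $\partial_B$ run over the partial derivatives in $\theta_A$ and $\theta_B$. The function $\partial_Ap_i$ depends only on $A$-coordinates and is one of $0$, $\psi$, $\sigma(\alpha-\zeta/10)$, $\sigma\chi_u$. The analogous statement holds for $\partial_Bp_j$. So the bracket factors, and \eqref{two} with $w^2\le\sigma$ bounds it by
\[
C\sigma^2\sum_{u\in i\cap A}D_u\sum_{v\in j\cap B}D_v\le C\sigma^2\Gamma_{ij}.
\]
The contribution is at most $C\sigma^2\mathcal G$.

\emph{Stage 4.} Now $\theta_A=\theta_B=\theta$. For split $i$, let
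\[
p_i=f\otimes g+\sigma\eta\alpha+r\,(\xi\psi-\sigma\eta\zeta/10).
\]
At $r=1$ we reach $\mathbb Q_{f,g}$. Put $r_j=r$ if $j$ is split and $r_j=1$ otherwise. By \eqref{expand} and \eqref{stein}, the contribution is
\[
E\,\kappa(\theta)\sum_{i\text{ split}}\ \sum_{j\ne i}\int
\Big\{r_j[\psi,\psi]-\frac{\sigma^2}{10}[\zeta,\alpha]+\frac{r_j\sigma^2}{100}[\zeta,\zeta]\Big\}M_{ij}.
\]
By \eqref{main} and $M_{ij}=M_{ji}$, this is at most
\[
\Big(256\,w^3b-\frac{\sigma^2}{20}\Big)E\,\kappa(\theta)\sum_{i\ne j}\int\Lambda_{ij}M_{ij}+\sigma^2\mathcal G .
\]
The first term is nonpositive if $w^3b\le\sigma^2/5120$, and it vanishes if no subject is split.

Adding \eqref{gain} and using $\sigma^2=32c_0^2\gamma$, we obtain in every stage
\[
\mathcal E'(r)\le\big(-\tfrac1{32}+Cc_0\big)\gamma\,\mathcal G,
\]
with an absolute constant $C$. This is nonpositive for small $c_0$. Hence $\cov(U_A,U_B)\le0$. \hfill$\square$

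\medskip
\emph{Proof of Theorem 3.} Take $\tau=3/4$. The constants in the proofs of Theorems 1 and 2 are uniform over the models. If the moments of $k$ of orders $1,\ldots,\lceil\beta\rceil-1$ vanish, the biases of $\bar f_n(1/2)$ and $\bar h_n(1/2)$ are $O(b_n^\beta)$. The upper bounds follow with $b_n=n^{-1/(3\beta+1)}$ under (C2) and $b_n=n^{-1/4}$ under (C3).

For the lower bounds we use Le Cam's two-point method, together with the observation of Tsiatis (1975) that dependent censoring can imitate independent censoring with other marginals. Let $f_0=g_0=1$, and define
\begin{gather*}
\lambda(t)=\int_0^t\frac{a(s)}{(1-s)^2}\,ds,\\
1-F_1(t)=(1-t)e^{-\lambda(t)},\qquad 1-G_1(t)=(1-t)e^{\lambda(t)}.
\end{gather*}
The corresponding densities are $f_1=e^{-\lambda}\{1+a/(1-t)\}$ and $g_1=e^{\lambda}\{1-a/(1-t)\}$. By \eqref{adef}, the $l$th derivative of $a$ is $O(wb^{-l})$. Hence $f_1-1$ and $g_1-1$ are $O(w)$ uniformly, and their H\"older norms of order $\beta$ are $O(wb^{-\beta})$. Since $a_0b/4\le\lambda(\frac12)\le4a_0b\le a_0/2$, we also have
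\begin{equation}\label{sep}
(F_1-F_0)(\tfrac12)\ge\frac{a_0b}{16},\qquad (f_1-f_0)(\tfrac12)\ge a_0,\qquad (h_1-h_0)(\tfrac12)=4a_0 .
\end{equation}

Let $\pi(t,y)=(t\wedge y,I(t\le y))$ be the censoring map. The image of $f_1\otimes g_1$ under $\pi$ has density $1-x+a(x)$ on $\{\delta=1\}$ and $1-x-a(x)$ on $\{\delta=0\}$. By \eqref{adef} and the antisymmetry of $\psi$, this is also the image of $1+\psi$. Thus $p_{(\xi,\eta)}$ built from $(f_1,g_1)$ has the same image as $p_{(\xi+1,\eta)}$ built from $(f_0,g_0)$.

The density $M^\theta$ is a fixed linear combination of products over the subjects, with factors $p_\theta$, $\chi(t)$, $\chi(y)$ and $\chi(t)\chi(y)$. So the law of the observed sample given $\theta$ depends on $(f,g,\theta)$ only through the image of $p_\theta$. Two unit discs with centres at distance one share more than a third of their area. The observed laws under $\mathbb Q_{f_0,g_0}$ and $\mathbb Q_{f_1,g_1}$ therefore have a common component of mass at least $1/3$. Consequently, under one of these two laws, any estimator errs by at least half the separation in \eqref{sep} with probability at least $1/6$.

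It remains to choose $b$ and $w$, with $c$ a small constant.
\begin{itemize}
\item Under (C2), for $F$, take $b=1/8$ and $w=cn^{-1/3}$.
\item Under (C2), for $f$ and $h$, take $b=n^{-1/(3\beta+1)}$ and $w=cb^\beta$, so that $w^3b=c^3/n$.
\item Under (C3), take $b=1/8$ and $w=cn^{-1/4}$.
\end{itemize}
Since $\beta\ge1$, in each case $n^{-1/4}\le b\le1/8$ and $w\le b/4$ for large $n$. Proposition 1 applies, and both pairs of densities belong to $\mathcal P(\beta,R)$. The separations in \eqref{sep} have the stated orders. \hfill$\square$

\medskip
\emph{Proof of Theorem 4.} Work under $\mathbb Q_{1,1}$, and let $q$ be a bounded function with $\int qa>0$. By Proposition 1, given $\theta$, the variable $\int q\,d\nu_n$ has variance at most $Cn^{-1}\int q^2$. Its conditional mean is $\xi\int qa+\eta s_q$ for a nonrandom number $s_q$. The event $\{\xi\ge\frac12,\ \eta s_q\ge0\}$ has probability greater than $1/11$. Hence
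\begin{equation}\label{low}
P\Big(\int q\,d\nu_n\ge\frac14\int qa\Big)\ge\frac1{11}-\frac{C\int q^2}{n(\int qa)^2}.
\end{equation}

For (a), take $b=1/8$, $w=cn^{-1/3}$ and $q=I(t\le\frac12)$. For large $n$, \eqref{low} shows that $n(F_{*n}-F_*)(\frac12)\ge cn^{2/3}$ with probability at least $1/12$. Concatenate independent samples of this kind, of sizes $n_l=2^{2^l}$, $l\ge4$. The resulting sequence satisfies (C2), and at most $2n_l^{1/2}$ subjects precede block $l$. By the second Borel--Cantelli lemma,
\[
\limsup_{n\to\infty}n^{1/3}(F_{*n}-F_*)(\tfrac12)>0\quad a.s.
\]
On the other hand, Hoeffding's inequality at $n$ quantiles of $L$ gives $e_n=O((n^{-1}\ln n)^{1/2})$ a.s. Lemma 1 now proves (a).

For (b), take $t=1/2$, $b=4b_n$ and $w=c(nb_n)^{-1/3}$. Let $q=k_n/S_Y$ for the density and $q=k_n/\bar L$ for the hazard. Since $a=a_0$ on the support of $k_n$, we have $\int qa\ge a_0$ for large $n$, while $\int q^2=O(b_n^{-1})$. The last term in \eqref{low} is therefore $O((nb_n)^{-1/3})$ and tends to zero. The remainder in \eqref{lin} is $o_P((nb_n)^{-1/3})$ because $b_n\to0$. This proves (b). \hfill$\square$

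\begin{thebibliography}{99}
\small
\bibitem{CR} Cai, Z., Roussas, G. G. (1998) Kaplan--Meier estimator under association. \emph{Journal of Multivariate Analysis}, 67, 318--348.
\bibitem{DS} Diehl, S., Stute, W. (1988) Kernel density and hazard function estimation in the presence of censoring. \emph{Journal of Multivariate Analysis}, 25, 299--310.
\bibitem{GJ} Gill, R. D., Johansen, S. (1990) A survey of product-integration with a view toward application in survival analysis. \emph{The Annals of Statistics}, 18, 1501--1555.
\bibitem{HL} Heilmann, O. J., Lieb, E. H. (1972) Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics}, 25, 190--232.
\bibitem{JP} Joag-Dev, K., Proschan, F. (1983) Negative association of random variables with applications. \emph{The Annals of Statistics}, 11, 286--295.
\bibitem{KKH} Ko, M.-H., Kim, T.-S., Han, K.-H. (2009) A note on the almost sure convergence for dependent random variables in a Hilbert space. \emph{Journal of Theoretical Probability}, 22, 506--513.
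\bibitem{LMW} Lo, S. H., Mack, Y. P., Wang, J. L. (1989) Density and hazard rate estimation for censored data via strong representation of the Kaplan--Meier estimator. \emph{Probability Theory and Related Fields}, 80, 461--473.
\bibitem{P} Price, R. (1958) A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4, 69--72.
\bibitem{S} Shao, Q. M. (2000) A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{Journal of Theoretical Probability}, 13, 343--356.
\bibitem{SXX} Shi, J.-H., Xu, J.-S., Xu, J.-F. (2019) Strong asymptotic properties of kernel smoothing estimation for NA random variables with right censoring. arXiv:1901.05764.
\bibitem{T} Tsiatis, A. (1975) A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences USA}, 72, 20--22.
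\bibitem{WC} Wu, Q., Chen, P. (2013) Strong representation results of the Kaplan--Meier estimator for censored negatively associated data. \emph{Journal of Inequalities and Applications}, 2013, article 340.
\bibitem{WYW} Wu, Y., Yu, W., Wang, X. (2022) Strong representations of the Kaplan--Meier estimator and hazard estimator with censored widely orthant dependent data. \emph{Computational Statistics}, 37, 383--402.
\end{thebibliography}

\end{document}
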